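# Label-free empirical likelihood for spatial errors, and a Gaussian tail bound for self-normalized quadratic forms in symmetric variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Empirical likelihood for linear models with spatial errors is built from martingale differences that depend on how the units are labelled. We pool these differences over all labellings. If the law of the innovations is invariant under sign changes, the quadratic version of the pooled statistic has a tail at most 8 times the chi-squared tail. This holds for every sample size and every weight matrix, with no moment or independence assumption. No such bound holds for a single labelling, or for any other convex combination of the two natural variance estimators.

Without symmetry, suppose that each innovation has mean zero given the others, that moments of some order above four are bounded, and that the normalizer does not degenerate. The pooled empirical likelihood ratio for the spatial parameter is then asymptotically chi-squared if no eigenvalue of its quadratic form dominates. No mixing condition is needed. If eigenvalues may dominate but no unit does, and the form is asymptotically orthogonal to the transformed regressors, the limiting size is at most 8 times the nominal level. This factor tends to one as the level decreases.

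*Short title:* Label-free empirical likelihood for spatial errors

## 1. Introduction

Regression errors attached to regions, or to the members of a network, are usually correlated between neighbours. A standard description is the spatial error model (SEM)

$$
Y_n=X_n\beta+u_{(n)},\qquad u_{(n)}=\rho W_nu_{(n)}+\epsilon, \tag{1}
$$

where $X_n$ is a non-random $n\times k$ matrix, $W_n$ is a known weight matrix and $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ is the vector of innovations. The estimating equation for $\rho$ is a quadratic form in $\epsilon$.

Qin (2018) wrote this form as a sum of martingale differences, following Kelejian and Prucha (2001), and proved that the resulting empirical likelihood (EL) ratio is asymptotically chi-squared. Jin and Lee (2019) used the same device for generalized EL and allowed heteroskedasticity. Both papers assume independent innovations, and their conditions exclude dominant eigenvalues of the form. Other approaches to spatial data include frequency domain EL (Bandyopadhyay et al., 2015) and saddlepoint approximations (Jiang et al., 2020).

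The martingale construction requires a labelling of the units, which spatial data do not have. It also gives no guarantee for a given sample or a dense network. On the complete graph, for example, the differences are $\epsilon_i\sum_{j<i}\epsilon_j$, as in a unit root regression, and the limit is not chi-squared.

In this article we pool the differences over all $n!$ labellings. Pooling produces an explicit normalizer, with weights $2/3$ and $1/3$ on two natural variance estimators. Our main result is that, for sign-symmetric innovations, every quadratic form with zero diagonal has a Gaussian tail under this normalization, up to a factor 8. The weight $2/3$ is the only one for which any such factor exists.

For linear forms this phenomenon is classical. Efron (1969) and Eaton (1974) bounded the tails of normalized sums of signs. Pinelis (1994) obtained a constant multiple of the Gaussian tail, and Bentkus and Dzindzalieva (2015) found the best constant. For quadratic forms, the inequality of Hanson and Wright (1971) gives only an exponential tail, governed by the largest eigenvalue. General self-normalized martingale inequalities (de la Peña et al., 2004) need an extra term in the normalizer or lose an unbounded factor. We know of no earlier quadratic analogue of Pinelis's inequality.

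We also treat asymmetric innovations, asymptotically, under moment and non-degeneracy conditions. The only restriction on their dependence is that each has mean zero given the others. Kuersteiner and Prucha (2020) use such a condition together with restrictions on the conditional variances. The observation that conditional centring can replace mixing in a self-normalized limit theorem is due to Comets and Janžura (1998), who studied sums over lattices.

Section 2 defines the statistics and states the results. Section 3 gives a numerical comparison, and Section 4 contains the proofs.

## 2. Main Results

Suppose that $A_n(\rho)=I_n-\rho W_n$ is nonsingular, and put $G_n=W_nA_n^{-1}(\rho)$. The Gaussian score for $\rho$ is a quadratic form with matrix $(G_n+G_n^\top)/2$. Since the innovations may have unequal variances, we set the diagonal of this matrix to zero, as in Kelejian and Prucha (2010) and Lin and Lee (2010), and call the result $G_n^0$.

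More generally, let $P=P_n(\rho)=(p_{ij})$ be any non-random symmetric matrix with zero diagonal, scaled so that $\|P\|_F=1$. Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the Euclidean or operator norm. The leading case is $P\propto G_n^0$.

For $e\in R^n$ and a labelling (permutation) $\pi$, let

$$
Q(e)=\sum_{i<j}p_{ij}e_ie_j,\qquad \omega_i^\pi(e)=e_i\sum_{j:\,\pi(j)<\pi(i)}p_{ij}e_j .
$$

Then $Q=\sum_i\omega_i^\pi$ for every $\pi$. This is the decomposition used by Qin (2018). Write $E_\pi$ for the average over all labellings, and define the *pooled EL ratio*

$$
\ell(e)=2\sup_{\lambda\in R}E_\pi\sum_{i=1}^n\log_*\{1+\lambda\omega_i^\pi(e)\}. \tag{2}
$$

The function $\log_*$ equals $\log$ on $[1/2,\infty)$, and equals the second-order Taylor polynomial of $\log$ at $1/2$ elsewhere. This modification, of the kind used in Owen (2001), stops a few exceptional labellings from constraining $\lambda$.

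The variance of $Q$ can be estimated pair by pair or unit by unit:

$$
D(e)=\sum_{i<j}p_{ij}^2e_i^2e_j^2,\qquad S(e)=\frac12\sum_ie_i^2(Pe)_i^2 .
$$

A given unit precedes $i$ in half of the labellings, and two given units both precede $i$ in a third of them. Hence

$$
V(e):=E_\pi\sum_i\{\omega_i^\pi(e)\}^2=\tfrac23S(e)+\tfrac13D(e). \tag{3}
$$

Put

$$
T(e)=Q(e)/\sqrt{V(e)},\qquad w(e)=S(e)/V(e),
$$

with $T=w=0$ if $D=0$. Replacing $\log_*(1+t)$ by $t-t^2/2$ in (2) gives exactly $T^2$. This quadratic version of the pooled ratio is computed without enumerating labellings.

Throughout, $Z$ is a standard normal variable.

**Theorem 1.** *Suppose that $(\pm\epsilon_1,\dots,\pm\epsilon_n)$ has the same law for every choice of signs. Then, for every $n$ and every $P$,*

$$
\Pr\{|T(\epsilon)|\ge x\}\le \frac{4.4}{x}\,e^{-x^2/2}\qquad(x\ge3/2), \tag{4}
$$

*and*

$$
\Pr\{|T(\epsilon)|\ge x\}\le 8\Pr(|Z|\ge x)\qquad(x>0). \tag{5}
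$$

The absolute values $|\epsilon_i|$ may have any joint law. In particular, under this symmetry the region

$$
\{(\beta,\rho):\ T^2\big(A_n(\rho)(Y_n-X_n\beta)\big)<z\}
$$

has coverage at least $1-8\Pr(\chi_1^2\ge z)$ on every network. It uses only the quadratic equation. To confine $\beta$, it can be combined by Bonferroni's inequality with the bound of Pinelis (1994) for the linear equations.

When the network consists of disjoint pairs, $T$ is an ordinary self-normalized sum. So Theorem 1 contains the linear inequality, apart from its constant. Two equal pairs and $x=\sqrt2$ show that the constant in (5) cannot be less than $3.17$.

The next theorem shows that both the weight $2/3$ and the pooling are needed.

**Theorem 2.** *Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs.*

*(i) Let $c\in[0,1]$, $c\ne2/3$, and $T_c=Q/\sqrt{cS+(1-c)D}$. There are $\delta>0$, numbers $x_m\to\infty$ and a sequence of matrices $P$ along which*

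$$
\Pr(|T_c|\ge x_m)\ge \exp\{-(1-\delta)x_m^2/2\}.
$$

*(ii) Let $\pi$ be the identity labelling and $T^\pi=Q/\{\sum_i(\omega_i^\pi)^2\}^{1/2}$. There is $c_0>0$ such that, for all large $x$,*

$$
\sup_{n,P}\Pr(|T^\pi|\ge x)\ge c_0\sqrt x\,\Pr(|Z|\ge x).
$$

The case $c=0$ is the usual heteroskedasticity-robust Moran statistic.

We now drop symmetry and eliminate $\beta$. Let $k$ be fixed, and let $H$ be the orthogonal projection onto the columns of $A_n(\rho)X_n$. Put

$$
\hat\epsilon=(I_n-H)A_n(\rho)Y_n,\qquad \ell_n(\rho)=\ell(\hat\epsilon),\qquad \hat w=w(\hat\epsilon),\qquad \tau_i^2=\sum_jp_{ij}^2 .
$$

The law of $\epsilon$ may change with $n$. We use the following assumptions, at the true $\rho$.

A1. $E(\epsilon_i\mid\epsilon_j,\ j\ne i)=0$ for all $i$, and $\sup_{n,i}E|\epsilon_i|^{4+\eta_1}<\infty$ for some $\eta_1>0$.

A2. $\max_i\tau_i\to0$ and $\|PH\|_F\to0$.

A3. $1/D(\epsilon)=O_p(1)$.

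**Remark 1.** A1 makes the $\omega_i^\pi$ martingale differences in every labelling. Subject to the moment bound, it covers $\epsilon_i=\sigma_i\xi_i$, where the $\xi_i$ are independent, centred and possibly skewed, and $(\sigma_i)$ is any random field independent of them. No law of large numbers for $D$ is assumed. By Markov's inequality, A3 holds whenever $\sup_{n,i}\Pr(|\epsilon_i|\le t)\to0$ as $t\to0$.

**Remark 2.** A2 follows from $\|P\|\to0$. Under the bounded row and column sums assumed by Qin (2018), this holds for $P\propto G_n^0$ as soon as $\|G_n^0\|_F\to\infty$.

A2 also allows dominant eigenvalues. In that case one can take $P\propto M_0-\mathrm{diag}(M_0)$, where $M_0=(I_n-H)G_n^0(I_n-H)$. Since $M_0H=0$ and $|(M_0)_{ii}|\le3\|G_n^0\|H_{ii}^{1/2}$, the second part of A2 holds if $\|G_n^0\|\max_iH_{ii}^{1/2}=o(\|M_0-\mathrm{diag}(M_0)\|_F)$.

**Theorem 3.** *Suppose that model (1) and Assumptions A1 to A3 hold. Fix $z>0$, put $\alpha=\Pr(\chi_1^2\ge z)$, and let $n\to\infty$.*

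*(i) If $\|P\|\to0$, then $\ell_n(\rho)\stackrel d\to\chi_1^2$ and $\hat w\stackrel p\to1$.*

*(ii) With no condition on $\|P\|$, $\ \limsup E[\hat w\,1\{\ell_n(\rho)\ge z\}]\le\alpha$.*

*(iii) With no condition on $\|P\|$, $\ \limsup\Pr\{\ell_n(\rho)\ge z\}\le\gamma(z)\alpha$, where*

$$
\gamma(z)=\min\Big[8,\ \inf_{0<\eta<1}\Big\{\frac1{1-\eta}+10e^{-\eta^2z/64}\Big\}\Big].
$$

*In particular, $\gamma(z)\to1$ as $z\to\infty$.*

Thus the confidence set $\{\rho:\ell_n(\rho)<z\}$ has limiting coverage $1-\alpha$ in case (i), and at least $1-\gamma(z)\alpha$ under A1 to A3 alone. By (ii), the test that rejects with probability $\min(1,\hat w)$ when $\ell_n(\rho)\ge z$ has asymptotic level at most $\alpha$, for every $\alpha$. In case (i) the randomization is asymptotically inactive.

**Remark 3.** We have not proved that $\gamma(z)$ can be replaced by 1 at a fixed level such as 5%. Nor do we claim good power on every network. On a star, for instance, $T^2<3$ always.

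## 3. A Numerical Comparison

Take $m$ groups of $N$ units, with equal weights within groups and none between them. Let $\rho=0$, let there be no regressors, and let the innovations be independent signs. As $N\to\infty$,

$$
T_c^2\stackrel d\to\frac{m(y-1)^2}{2\{1+c(y-1)\}},\qquad my\sim\chi_m^2 . \tag{6}
$$

This limit is derived in the proof of Theorem 2. Table 1 is calculated from (6), without simulation.

*Table 1. Limiting rejection probabilities with $m=10$ groups and $\chi_1^2$ critical values.*

| Normalizer | $\alpha=0.05$ | $\alpha=10^{-3}$ | $\alpha=10^{-6}$ |
|---|---|---|---|
| $D$ ($c=0$) | 0.044 | 0.0059 | 0.00042 |
| $S$ ($c=1$) | 0.075 | 0.010 | 0.0011 |
| $V$ (pooled) | 0.047 | 0.00029 | $7\times10^{-8}$ |

The differences are largest at the small levels used in multiple testing. At $\alpha=10^{-6}$ the chi-squared critical value is $23.9$. By (4), the critical value $27.3$ is valid for $T^2$ under symmetry, for every $n$ and every network. With a single large group, $T_0^2$ would need a critical value of about $263$.

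## 4. Proofs

Lemmas 1 to 3 concern independent uniform signs $s=(s_1,\dots,s_n)^\top$ and a symmetric matrix $B=(b_{ij})$ with zero diagonal and $\sum_{i<j}b_{ij}^2=1$. In these lemmas

$$
Q=\tfrac12s^\top Bs,\quad S=\tfrac12\|Bs\|^2,\quad V=\frac{2S+1}3,\quad T=\frac Q{\sqrt V},\quad w=\frac SV,\quad r_i^2=\sum_jb_{ij}^2 .
$$

The key fact is that $S-1=\sum_{i<j}(B^2)_{ij}s_is_j$ is again a quadratic form with zero diagonal. A summation by parts in the style of Stein (1986) can therefore be applied to $Q$ and $S-1$ together.

**Lemma 1.** *Let $F_1,F_2$ be continuously differentiable and $\Psi$ continuous on $R\times[0,\infty)$. Suppose that, for all real $q$ and $u$,*

$$
(q\partial_1+u\partial_2)(qF_1+uF_2)\le q^2\Psi\quad\text{everywhere}. \tag{7}
$$

*Let $\Delta=E\{QF_1+(S-1)F_2-S\Psi\}$, with the functions evaluated at $(Q,S)$. If $\Psi$ is convex, then $\Delta\le0$. If $\Psi$ is $L$-Lipschitz, then $\Delta\le5L\max_ir_i$.*

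**Proof.** Let $q_i=(Bs)_i$ and $u_i=\sum_{j\ne i}(B^2)_{ij}s_j$. Then

$$
\sum_is_iq_i=2Q,\qquad\sum_is_iu_i=2(S-1),\qquad\sum_iq_i^2=2S .
$$

We can write $(Q,S)=\xi_i(s_i)$ with $\xi_i(t)=\xi_i(0)+t(q_i,u_i)$, where $\xi_i(0)$, $q_i$ and $u_i$ do not depend on $s_i$. The segment $\{\xi_i(t):|t|\le1\}$ lies in $R\times[0,\infty)$, because its endpoints do. Averaging over $s_i$ and using (7) gives

$$
\begin{aligned}
E\{QF_1+(S-1)F_2\}&=\frac12\sum_iE\{s_i(q_iF_1+u_iF_2)\}\\
&=\frac14\sum_iE\int_{-1}^1\frac d{dt}(q_iF_1+u_iF_2)(\xi_i(t))\,dt\\
&\le\frac14\sum_iE\,q_i^2\int_{-1}^1\Psi(\xi_i(t))\,dt .
\end{aligned}
$$

If $\Psi$ is convex, the last integral is at most $\Psi(\xi_i(1))+\Psi(\xi_i(-1))$. The right side is then at most $\frac12\sum_iE\{q_i^2\Psi(Q,S)\}=E(S\Psi)$.

If $\Psi$ is $L$-Lipschitz, comparing $\Psi(\xi_i(t))$ with $\Psi(\xi_i(s_i))$ gives

$$
\Delta\le\frac L2\sum_iE\{q_i^2(|q_i|+|u_i|)\}.
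$$

Now $Eq_i^2=r_i^2$, $Eq_i^4\le3r_i^4$, $Eu_i^2\le\|B\|^2r_i^2\le2r_i^2$ and $\sum_ir_i^2=2$. The Cauchy–Schwarz inequality completes the proof. $\square$

The next lemma contains Theorem 1 as the case $\kappa=1$. Other values of $\kappa$ are needed for Theorem 3(iii). The integration over $\theta$ in its proof is a form of the method of mixtures (see de la Peña et al., 2004).

**Lemma 2.** *For $0<\kappa\le1$, let $K=(1+\kappa)^2/(4\kappa)$ and $V_\kappa=K(2S+\kappa)/(2+\kappa)$. Then, for $x\ge3/2$,*

$$
\Pr\big(|Q|\ge x\sqrt{V_\kappa}\big)\le\frac2{1+\kappa}\cdot\frac{4.4}x\,e^{-x^2/2}.
$$

**Proof.** Define

$$
f(t)=\begin{cases}e^t,&t\le0,\\1+t,&t>0,\end{cases}\qquad
J(t)=\begin{cases}0,&t\le0,\\ \frac43\{(1+t)^{3/2}-1\}-2t,&t>0.\end{cases}
$$

Both functions are continuously differentiable and nondecreasing. Moreover $f$ is convex, $f(t)\le e^t$, and

$$
f'+J'/2=\sqrt{ff'}. \tag{8}
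$$

Let $a=2K/(2+\kappa)$, so that $V_\kappa=aS+a\kappa/2$. For $\theta>0$ put

$$
\zeta_\theta=\theta Q-\theta^2V_\kappa/2-z_0,\qquad z_0=x^2/2-2 .
$$

Regard $\zeta_\theta$ as an affine function of $(Q,S)$, and take

$$
F_1=f(\zeta_\theta)+\frac{1+\kappa}2J(\zeta_\theta),\qquad F_2=\frac{\kappa a\theta}2f(\zeta_\theta),\qquad\Psi=K\theta f(\zeta_\theta).
$$

The function $\Psi$ is convex. The derivative of $\zeta_\theta$ in the direction $(q,u)$ is $\theta y$, where $y=q-a\theta u/2$. By (8), the left side of (7) equals

$$
\theta y\Big[q\Big(f'+\frac{1+\kappa}2J'\Big)+\kappa(q-y)f'\Big]
=\theta\big[(1+\kappa)qy\sqrt{ff'}-\kappa y^2f'\big].
$$

Its maximum over $y$ is $K\theta q^2f$, so (7) holds.

Since $K-\kappa a/2=a$, we have $S\Psi-(S-1)F_2=\theta V_\kappa f(\zeta_\theta)$. Lemma 1 therefore gives

$$
\frac{1+\kappa}2E\{QJ(\zeta_\theta)\}\le-E\{(Q-\theta V_\kappa)f(\zeta_\theta)\}
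=-E\Big\{f(\zeta_\theta)\frac{d\zeta_\theta}{d\theta}\Big\}.
$$

These expectations are finite sums. Also $\zeta_\theta\to-\infty$ as $\theta\to\infty$, because $V_\kappa>0$. Integrating over $\theta>0$,

$$
\frac{1+\kappa}2E\Big\{Q\int_0^\infty J(\zeta_\theta)\,d\theta\Big\}\le\int_{-\infty}^{-z_0}f(t)\,dt\le e^{-z_0}.
$$

Replacing $B$ by $-B$ changes the sign of $Q$ and leaves $S$ unchanged. Add the inequalities for $B$ and $-B$, and rescale $\theta$ by $\sqrt{V_\kappa}$. This gives

$$
E\Lambda\big(|Q|/\sqrt{V_\kappa}\big)\le\frac{4e^{-z_0}}{1+\kappa}, \tag{9}
$$

where

$$
\Lambda(t)=t\int_0^\infty\{J(\theta t-\theta^2/2-z_0)-J(-\theta t-\theta^2/2-z_0)\}\,d\theta .
$$

The function $\Lambda$ is nonnegative and nondecreasing on $[0,\infty)$, since $J$ is nondecreasing. At $t=x$ the two arguments of $J$ are $2-(\theta\mp x)^2/2$. Hence $\Lambda(x)=2x\int_0^xJ(2-y^2/2)\,dy$. Direct integration gives

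$$
\int_0^{3/2}J(2-y^2/2)\,dy=\frac{\sqrt2}3\Big(\frac{153\sqrt{15}}{64}+\frac{27}2\arcsin\sqrt{\frac38}\Big)-\frac{55}8>1.68 .
$$

As $e^2/1.68<4.4$, the lemma follows from (9) and Markov's inequality. $\square$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The standard bound $1-\Phi(x)\ge x\phi(x)/(1+x^2)$, together with $4.4\sqrt{\pi/2}\cdot13/9<8$, gives

$$
4.4\,x^{-1}e^{-x^2/2}\le8\Pr(|Z|\ge x)\qquad(x\ge3/2). \tag{10}
$$

**Lemma 3.** *(a) For $x>\delta>0$ there is a constant $C_{x,\delta}$ such that*

$$
E[w\,1\{|T|\ge x\}]\le\Pr(|Z|>x-\delta)+C_{x,\delta}\max_ir_i .
$$

*(b) For $x\ge3/2$ and $0<\eta<1$,*

$$
\Pr(|T|\ge x,\ w<1-\eta)\le10e^{-\eta^2x^2/64}\Pr(|Z|\ge x).
$$

**Proof.** (a) Let $h(t)$ be the average of $1\{|t|>y\}$ over $y\in[x-\delta,x]$. Put $\bar h=Eh(Z)$ and

$$
g(t)=\phi(t)^{-1}\int_t^\infty\{h(v)-\bar h\}\phi(v)\,dv .
$$

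Then $g$ is odd and $tg-g'=h-\bar h$.

For a single indicator $1\{|t|>y\}$, the corresponding function $g_y$ is continuous. It is a positive multiple of $(\Phi-1/2)/\phi$ on $[0,y]$ and of $(1-\Phi)/\phi$ on $[y,\infty)$. So $tg_y(t)$ is nonnegative and nondecreasing for $t\ge0$. On $[y,\infty)$ this follows from the bound on $1-\Phi$ quoted above. By averaging, $tg(t)$ has the same properties, and so

$$
t^2g'+3tg=t(tg)'+2tg\ge0\quad\text{for all }t. \tag{11}
$$

Take $F_1=g(T)/\sqrt V$, $F_2=Tg(T)/(3V)$ and $\Psi=g'(T)/V$, as functions of $(Q,S)$. Put $\bar q=q/\sqrt V$ and $\bar u=u/(3V)$, so that $qF_1+uF_2=g(T)(\bar q+T\bar u)$. In the direction $(q,u)$, the derivatives of $T$, $\bar q$ and $\bar u$ are $\bar q-T\bar u$, $-\bar q\bar u$ and $-2\bar u^2$. The mixed terms cancel, and the left side of (7) equals

$$
g'(T)\bar q^2-\{T^2g'(T)+3Tg(T)\}\bar u^2 .
$$

By (11), condition (7) holds.

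The function $g'$ is locally Lipschitz, and $g$ is a multiple of $(1-\Phi)/\phi$ on $[x,\infty)$. Hence $g'$, $g''$ and $tg''$ are essentially bounded. Since $V\ge1/3$, it follows that $\Psi$ is Lipschitz, with a constant depending only on $x$ and $\delta$.

Finally, $QF_1+(S-1)F_2-S\Psi=w\{h(T)-\bar h\}$. Lemma 1 gives $E\{wh(T)\}\le\bar h\,Ew+C_{x,\delta}\max_ir_i$. Because $w=3S/(2S+1)$ is concave in $S$ and $ES=1$, we have $Ew\le1$. This proves (a).

(b) If $w<1-\eta$, then $V<1$ and $S<1-\eta$. Take $\kappa=1-\eta/3$. Then $K=1+(1-\kappa)^2/(4\kappa)\le1+\eta^2/24$, and

$$
\frac{2S+\kappa}{2+\kappa}=V-\frac{2(1-S)(1-\kappa)}{3(2+\kappa)}\le V\Big(1-\frac{2\eta^2}{27}\Big).
$$

Thus $V_\kappa\le V(1-\eta^2/32)$, and the event in (b) implies $Q^2\ge x^2(1+\eta^2/32)V_\kappa$. Apply Lemma 2 and (10), noting that $2/(1+\kappa)\le6/5$. $\square$

We now return to the notation of Section 2. Let $s$ be independent of $\epsilon$, and put $\epsilon^*=(s_1\epsilon_1,\dots,s_n\epsilon_n)^\top$. Under A1 we may assume $\eta_1\le2$, and we set $\nu=2+\eta_1/2\in(2,3]$. The letter $C$ denotes constants that do not depend on $n$.

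Call $e$ a *mixed vector* if $e_j=s_j\epsilon_j$ on a fixed set of indices and $e_j=\epsilon_j$ elsewhere. Under A1, for fixed $i$, both $(e_j)_{j\ne i}$ and $(\epsilon_ie_j)_{j\ne i}$ are martingale difference sequences bounded in $L^\nu$. The inequalities of Burkholder and Minkowski give, for non-random $a_j$,

$$
\Big\|(1+|\epsilon_i|)\sum_{j\ne i}a_je_j\Big\|_{L^\nu}\le C\Big(\sum_ja_j^2\Big)^{1/2}. \tag{12}
$$

The next lemma uses Lindeberg's replacement method, as in Mossel et al. (2010). Replacing $\epsilon_i$ by $s_i\epsilon_i$ leaves every term that is even in $\epsilon_i$ unchanged. This is why no assumption on the conditional variances is needed.

**Lemma 4.** *Assume A1 and $\max_i\tau_i\to0$, and let $\Xi=(Q,S,D)$. Then $\Xi(\epsilon)$ and $\Xi(\epsilon^*)$ are tight. Moreover $E\Gamma(\Xi(\epsilon))-E\Gamma(\Xi(\epsilon^*))\to0$ for every bounded $\Gamma$ with three bounded derivatives.*

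**Proof.** For a mixed vector, A1 makes the cross terms vanish, so that $EQ^2=ES=ED\le C$. This gives tightness.

For $M\ge1$ let $\Xi^M=(Q,S^M,D^M)$, where

$$
S^M(e)=\frac12\sum_l(e_l^2\wedge M)(Pe)_l^2,\qquad D^M(e)=\sum_{l<j}p_{lj}^2(e_l^2\wedge M)(e_j^2\wedge M).
$$

For a mixed vector, both $E|S-S^M|$ and $E|D-D^M|$ are at most $\sum_{l,j}p_{lj}^2E\{(\epsilon_l^2-M)_+\epsilon_j^2\}$. This tends to zero as $M\to\infty$, uniformly in $n$. It is therefore enough to treat $\Xi^M$ for fixed $M$.

Replace the coordinates one at a time. At step $i$ put

$$
e^\circ=(s_1\epsilon_1,\dots,s_{i-1}\epsilon_{i-1},0,\epsilon_{i+1},\dots,\epsilon_n)^\top,\qquad q_i=(Pe^\circ)_i .
$$

If the zero coordinate is changed to $t$, then $\Xi^M$ becomes $\Xi^M(e^\circ)+tO_i+R_i(t)$, where

$$
O_i=\Big(q_i,\ \sum_lp_{li}(\epsilon_l^2\wedge M)(Pe^\circ)_l,\ 0\Big).
$$

The remainder $R_i(t)$ is even in $t$ and satisfies $\|R_i(t)\|\le C_M\{q_i^2+(1+t^2)\tau_i^2\}$.

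The Cauchy–Schwarz inequality gives $\|O_i\|\le|q_i|+M\tau_i\|Pe^\circ\|$. By (12), Minkowski's inequality and $\sum_l\tau_l^2=1$, the variable $\epsilon_i\|Pe^\circ\|$ is bounded in $L^\nu$. Hence

$$
E\|\epsilon_iO_i\|^\nu+E\|R_i(\epsilon_i)\|^{\nu/2}\le C_M\tau_i^\nu . \tag{13}
$$

Write $U=\Xi^M(e^\circ)$ and $R=R_i(\epsilon_i)$. Up to sign, step $i$ changes $E\Gamma(\Xi^M)$ by

$$
\tfrac12E\{\Gamma(U+R+\epsilon_iO_i)-\Gamma(U+R-\epsilon_iO_i)\}.
$$

Expand about $U+R$, and then replace $\nabla\Gamma(U+R)$ by $\nabla\Gamma(U)$. The result is $E\{\epsilon_iO_i^\top\nabla\Gamma(U)\}$, with an error of at most

$$
CE\big\{\|\epsilon_iO_i\|^\nu+\|\epsilon_iO_i\|\,\|R\|^{(\nu-1)/2}\big\}\le C_M\tau_i^\nu,
$$

by (13) and Hölder's inequality. The main term is zero by A1, since $O_i$ and $U$ do not involve $\epsilon_i$. Finally, $\sum_i\tau_i^\nu\le\max_i\tau_i^{\nu-2}\to0$. $\square$

**Lemma 5.** *Under model (1) and A1 to A3, $\ell_n(\rho)=T^2(\epsilon)+o_p(1)$ and $\hat w=w(\epsilon)+o_p(1)$.*

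**Proof.** We have $\hat\epsilon=\epsilon-d$, where $d=\sum_v(v^\top\epsilon)v$ and $v$ runs over an orthonormal basis of the range of $H$. The basis has at most $k$ elements. By A1 and A2, $v^\top\epsilon=O_p(1)$, $\|Pv\|\to0$ and $E(\epsilon^\top Pv)^2\le C\|Pv\|^2$. Hence $Q(\hat\epsilon)=Q(\epsilon)+o_p(1)$.

For vectors $a$ and $b$, the count leading to (3) gives

$$
N(a,b):=E_\pi\sum_ia_i^2\Big(\sum_{\pi(j)<\pi(i)}p_{ij}b_j\Big)^2=\frac13\sum_ia_i^2(Pb)_i^2+\frac16\sum_{i,j}p_{ij}^2a_i^2b_j^2 .
$$

For basis vectors $v$ and $v'$,

$$
EN(\epsilon,v)+EN(v,\epsilon)+N(v,v')\le C\big(\|Pv\|^2+\max_i\tau_i^2\big)\to0 .
$$

So $N(\epsilon,d)$, $N(d,\epsilon)$ and $N(d,d)$ are all $o_p(1)$. By the triangle inequality, $\sqrt S$ and $\sqrt D$ change by $o_p(1)$ when $\epsilon$ is replaced by $\hat\epsilon$, and

$$
E_\pi\sum_i\{\omega_i^\pi(\hat\epsilon)-\omega_i^\pi(\epsilon)\}^2=o_p(1). \tag{14}
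$$

Together with A3, this proves the statement about $\hat w$.

Next, $|\log_*(1+t)-t+t^2/2|\le C\min(t^2,|t|^\nu)$. For $t=t_1+t_2$ the right side is at most $C(|t_1|^\nu+t_2^2)$. By (12), the expectation of $E_\pi\sum_i|\omega_i^\pi(\epsilon)|^\nu$ is at most $C\sum_i\tau_i^\nu\to0$. Combining this with (14),

$$
E_\pi\sum_i\log_*\{1+\lambda\omega_i^\pi(\hat\epsilon)\}=\lambda Q(\epsilon)-\lambda^2V(\epsilon)/2+o_p(1),
$$

uniformly over bounded $\lambda$. Both $Q$ and $1/V\le3/D$ are $O_p(1)$, and the left side is concave in $\lambda$. Its maximizer is therefore $O_p(1)$, and its maximum is $Q^2/(2V)+o_p(1)$. $\square$

**Proof of Theorem 1.** The vectors $\epsilon$ and $\epsilon^*$ have the same law. Condition on $\epsilon$. If $D(\epsilon)=0$, then $T(\epsilon^*)=0$. Otherwise $T(\epsilon^*)$ and $w(\epsilon^*)$ are the statistics of Lemmas 1 to 3 for the matrix

$$
b_{ij}=p_{ij}\epsilon_i\epsilon_j/\sqrt{D(\epsilon)}. \tag{15}
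$$

Lemma 2 with $\kappa=1$ gives (4). Then (10) gives (5) for $x\ge3/2$. For $x<3/2$ the right side of (5) exceeds one. $\square$

**Proof of Theorem 2.** The statistics do not depend on the scale of $P$, so we do not normalize it.

(i) Take $m$ groups of $N$ units, with $p_{ij}=1/N$ for distinct units of the same group and $p_{ij}=0$ otherwise. Apply the central limit theorem to the group sums. As $N\to\infty$, it gives $(Q,S,D)\stackrel d\to\frac m2(y-1,y,1)$ with $my\sim\chi_m^2$. This proves (6).

Put $\psi(u)=u^2/\{2(1+cu)\}$ and $I(u)=u-\log(1+u)$. Then

$$
\psi(u)-I(u)=(1/3-c/2)u^3+O(u^4).
$$

Since $c\ne2/3$, we can fix a small $u\ne0$ and a number $b$ with $0<I(u)<b<\psi(u)$. The open set $\{y>0:\psi(y-1)>b\}$ contains $1+u$. By Cramér's theorem for means of $\chi_1^2$ variables, its probability is at least $\exp[-m\{I(u)+o(1)\}/2]$.

Set $x_m^2=mb$. Choose $N=N(m)$ so large that $\Pr(T_c^2>x_m^2)$ is at least half of this probability. The claim then holds for all large $m$, for any $\delta\in(0,1-I(u)/b)$.

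(ii) Label one unit $0$ first, then a block $B_1$ of $N$ units, then a block $B_2$ of $N$ units. Use the following weights, all others being zero:

- $N^{-1/2}$ between $0$ and each unit of $B_1$;
- $3N^{-1/2}$ between $0$ and each unit of $B_2$;
- $-2\sqrt2/(xN)$ between each unit of $B_1$ and each unit of $B_2$.

The statistic is unchanged when all signs are reversed, so we may take $\epsilon_0=1$. Let $\xi_1,\xi_2$ be the block sums divided by $\sqrt N$. Then

$$
T^\pi=\frac{\xi_1+a\xi_2}{\sqrt{1+a^2}},\qquad a=3-2\sqrt2\,t,\qquad t=\xi_1/x .
$$

As $N\to\infty$, $\xi_1$ and $\xi_2$ become independent standard normal variables. For $a>0$, the event $T^\pi>x$ is the event $\xi_2>x\mu(t,a)$, where $\mu(t,a)=(\sqrt{1+a^2}-t)/a$.

For $0<t<1$, the minimum of $\mu(t,\cdot)$ is $\sqrt{1-t^2}$, attained at $a^*(t)=\sqrt{1-t^2}/t$. The line $3-2\sqrt2\,t$ is tangent to $a^*$ at $t_0=2^{-1/2}$. Consequently, along this line,

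$$
t^2+\mu^2=1+O\{(t-t_0)^4\}.
$$

For large $x$ and $|t-t_0|\le x^{-1/2}$, it follows that $\phi(xt)\{1-\Phi(x\mu)\}\ge c_1x^{-1}e^{-x^2/2}$ for an absolute constant $c_1>0$. These values of $\xi_1$ fill an interval of length $2\sqrt x$. Integrating over that interval and taking $N$ large proves (ii). $\square$

**Proof of Theorem 3.** Write $T^*=T(\epsilon^*)$ and $w^*=w(\epsilon^*)$. By Lemma 4, $\Xi(\epsilon)$ and $\Xi(\epsilon^*)$ have the same weak limit along any subsequence on which one of them converges. By A3, $D>0$ almost surely in that limit. Lemma 5 then gives

$$
E\Gamma(\ell_n(\rho),\hat w)-E\Gamma(T^{*2},w^*)\to0 \tag{16}
$$

for every bounded continuous $\Gamma$. Given $\epsilon$, we again use the matrix $B$ of (15).

(i) Splitting the entries according to whether $\max(\epsilon_i^2,\epsilon_j^2)\le M$ gives

$$
\sqrt D\,\|B\|\le M\|P\|+\Big[\sum_{i,j}p_{ij}^2\epsilon_i^2\epsilon_j^2\,1\{\max(\epsilon_i^2,\epsilon_j^2)>M\}\Big]^{1/2}.
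$$

By A1, the last term tends to zero in mean square as $M\to\infty$, uniformly in $n$. So $\|P\|\to0$ and A3 imply $\|B\|\stackrel p\to0$.

By de Jong (1987, Theorem 5.2), a quadratic form in independent signs with zero diagonal and unit variance is asymptotically standard normal if the operator norm of its matrix tends to zero. In addition, $\|Bs\|^2/2$ has conditional mean 1 and conditional variance at most $\mathrm{tr}(B^4)/2\le\|B\|^2$. Hence $T^*\stackrel d\to Z$ and $w^*\stackrel p\to1$. Now (16) proves (i).

(ii) and (iii) Minkowski's inequality gives

$$
E\sum_i\Big(\epsilon_i^2\sum_jp_{ij}^2\epsilon_j^2\Big)^{\nu/2}\le C\sum_i\tau_i^\nu\to0 .
$$

With A3, the row norms of $B$ therefore satisfy $\max_ir_i\stackrel p\to0$. Apply Lemma 3(a) given $\epsilon$, use $0\le w^*\le3/2$, and let $\delta\downarrow0$. This yields

$$
\limsup E[w^*1\{T^{*2}\ge z\}]\le\Pr(\chi_1^2\ge z). \tag{17}
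$$

Theorem 1, applied to $\epsilon^*$, gives $\Pr(T^{*2}\ge z)\le8\Pr(\chi_1^2\ge z)$. For $z\ge9/4$, split the event according to whether $w^*\ge1-\eta$. Then (17) and Lemma 3(b) give

$$
\limsup\Pr(T^{*2}\ge z)\le\Big\{\frac1{1-\eta}+10e^{-\eta^2z/64}\Big\}\Pr(\chi_1^2\ge z).
$$

For $z\le4$ we have $\gamma(z)=8$, so this last bound is needed only for $z>4$.

For fixed $\eta$, all three bounds are continuous in $z$. Choose a continuous function between $1\{\cdot\ge z\}$ and $1\{\cdot\ge z'\}$, where $z'<z$. Applying (16) and letting $z'\uparrow z$ transfers the bounds to $(\ell_n(\rho),\hat w)$. Taking the infimum over $\eta$ completes the proof. $\square$
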